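\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}

\title{Linear Inequalities for the Sharma-Mittal Entropy\\
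are Undecidable on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a linear inequality among the
entropies of iterated meets and joins holds on the majorization lattice in all
dimensions. This is true for each Sharma-Mittal entropy $S_{\alpha,\beta}$ with
$0<\alpha<\infty$ and $\beta\in\R$, hence for the Shannon entropy and for the
R\'enyi and Tsallis entropies of positive finite order. For each such entropy
one fixed finite list of lattice terms suffices, with only the integer
coefficients as input, and the cone of valid inequalities on this list is not
semialgebraic. For $\alpha\in\{0,\infty\}$ validity reduces to a finite test.
\end{abstract}

\section{Introduction}
Majorization compares probability distributions by how concentrated they are
\cite{MO}. On sorted distributions with $n$ outcomes it is a lattice order
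\cite{Ba,CV}, and the lattice operations have an operational meaning. The meet
bounds the entropy of couplings from below \cite{CGV}. Through Nielsen's theorem
\cite{Ni}, the meet and the join describe the best common resource and the best
common product of two pure entangled states. One would therefore like to know
which laws entropy obeys on this lattice.

Cicalese and Vaccaro \cite{CV} found two such laws for the Shannon entropy,
namely subadditivity and supermodularity:
\[
H(\bp\wedge\bq)\le H(\bp)+H(\bq)\le H(\bp\wedge\bq)+H(\bp\vee\bq).
\]
Yadav and Shkel \cite{YS} determined the R\'enyi and Tsallis entropies that
satisfy them. St\'evins \textit{et al.}\ \cite{St} derived both from
majorization relations between direct sums, and Hariharan \textit{et al.}\
\cite{Ha} studied the cases of equality. Our starting point is the work of Bruno
and Vaccaro \cite{BV}, who proved that the Sharma-Mittal entropy
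$S_{\alpha,\beta}$ is subadditive for $\alpha\ge0$, $\beta\ge1$, and
supermodular for $\alpha>0$, $\beta\le\alpha$. These laws have the form
\begin{equation}\label{eq:law}
\sum_{i=1}^r c_i\,S_{\alpha,\beta}\bigl(\tau_i(\bp^1,\dots,\bp^m)\bigr)\ge0
\qquad\text{for all $n$ and all $\bp^1,\dots,\bp^m\in\cP_n$},
\end{equation}
where each $\tau_i$ is built from $\wedge$ and $\vee$. The question behind this
line of work is to describe all laws of the form \eqref{eq:law}.

In this paper we show that no effective description exists. Fix
$0<\alpha<\infty$ and $\beta\in\R$. Given $k$ and $d$, we construct finitely
many terms $\tau_i$ and an affine map $f\mapsto c(f)$ with the following
property (Theorem~\ref{thm:main}). If $f$ is a polynomial in $k$ variables, of
degree at most $d$ and with coefficients in $[-1,1]$, then \eqref{eq:law} holds
for $c(f)$ exactly when $f\ge0$ on $\N^k$. Consequently, for one fixed list of
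terms, the integer vectors $c$ satisfying \eqref{eq:law} are not recursively
enumerable, and the real ones do not form a semialgebraic set
(Corollary~\ref{cor:main}). The range of $\alpha$ cannot be enlarged to $0$ or
$\infty$ (Theorem~\ref{thm:end}). Our terms nest meets and joins, the dimension
$n$ is unbounded, and we do not estimate $m$ or $r$.

The closest earlier results concern joint entropies of random variables.
Conditional inequalities between those are undecidable \cite{Li,KY}, and recent
preprints treat the unconditional case \cite{U1,U2}. There one is free to choose
a joint distribution. In \eqref{eq:law} there is none, and every term is
determined by $m$ concave curves in the plane, so our proof is geometric and does
not use those results. For lattices of convex sets, identities were studied in
\cite{Be} and first-order undecidability in \cite{Gr,Tr}; statement
\eqref{eq:law}, by contrast, has no hypotheses and no alternation of
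quantifiers. We borrow two ideas. Hatami and Norine \cite{HN} reduced Hilbert's
tenth problem to linear inequalities between graph densities. Doing arithmetic
by incidences of lines goes back to von Staudt, and underlies Mn\"ev's
universality theorem \cite{Mn}.

The proof has three parts. Differences of Tsallis entropies are weighted areas
of plane regions, and in Section~\ref{sec:margin} we find regions around which
many terms must have straight boundaries. In Section~\ref{sec:machine} these
lines carry out a computation of unbounded length, in which every error is paid
for by area. Section~\ref{sec:main} shows that one further expression absorbs
both the discreteness of $\cP_n$ and the nonlinear dependence of
$S_{\alpha,\beta}$ on area.

\section{Preliminaries}
Let $\N=\{0,1,\dots\}$, and let $\cP_n$ be the set of probability vectors $\bp$
with $p_1\ge\dots\ge p_n\ge0$. Capital letters denote partial sums, so
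$P_j=p_1+\dots+p_j$. We write $\bp\preceq\bq$ if $P_j\le Q_j$ for all $j$. The
partial sums of $\bp\wedge\bq$ are $\min(P_j,Q_j)$, and those of $\bp\vee\bq$
form the least concave majorant of $\max(P_j,Q_j)$ \cite{CV}.

\begin{definition}
A \emph{term} is built from variables by $\wedge$ and $\vee$. An
\emph{expression} is a finite formal combination $\Lambda=\sum c_i\tau_i$ of
terms with real coefficients. It is \emph{balanced} if $\sum c_i=0$. Given
values of the variables in a lattice and a function $\Phi$ on it, put
$\Lambda(\Phi)=\sum c_i\Phi(\tau_i)$. We call $\Lambda$ \emph{valid} for an
entropy $S$ if $\Lambda(S)\ge0$ for every $n$ and every assignment in $\cP_n$.
\end{definition}

\subsection{Entropies}
Logarithms are natural. The R\'enyi and Sharma-Mittal entropies are
\[
H_\alpha(\bp)=\frac{\ln G(\bp)}{1-\alpha},\quad G(\bp)=\sum_i p_i^\alpha,
\qquad
S_{\alpha,\beta}=\frac{\exp((1-\beta)H_\alpha)-1}{1-\beta},
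\]
with limits taken at $\alpha=1$ and $\beta=1$. Until Section~\ref{sec:end} we
fix $0<\alpha<\infty$ and $\beta\in\R$, and write $S=S_{\alpha,\beta}$ and
$T=S_{\alpha,\alpha}$. Thus $T$ is the Tsallis entropy (the Shannon entropy if
$\alpha=1$), and $G=1+(1-\alpha)T$. We have $S=\Psi(T)$ for a smooth function
$\Psi$, and
\begin{equation}\label{eq:Psi}
\frac{dT}{dH_\alpha}=G,\qquad \Psi'=\exp((\alpha-\beta)H_\alpha),\qquad
\Psi''=(\alpha-\beta)\frac{\Psi'}{G}.
\end{equation}

\subsection{Entropies as areas}
A \emph{polygonal} function is a convex piecewise affine function with finitely
many pieces. It is \emph{rational} if the pieces have rational coefficients. Let
$\cH$ consist of the polygonal functions $h\ge0$ on $[0,1]$ with $h(0)=1$ and
$h(1)=0$. Each has the form $h(t)=\sum_i m_i(s_i-t)_+$ with $m_i>0$ and
$\sum m_is_i=1$. We regard $h$ as a distribution in which $s_i$ has real
multiplicity $m_i$, and define its entropies accordingly. Integrating term by
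term gives
\begin{equation}\label{eq:area}
T(h)=\int_0^1(1-t-h)\,w\,dt,\qquad G(h)=\int_0^1|h'|\,t\,w\,dt,
\qquad w(t)=\alpha t^{\alpha-2}.
\end{equation}
The set $\cH$ is a lattice. The join is $\max(g,h)$, and the meet is the largest
convex minorant $\env(g,h)$ of $\min(g,h)$.

For $\bp\in\cP_n$ put $h_\bp(t)=\sum_i(p_i-t)_+=\max_{0\le j\le n}(P_j-jt)$.
These are exactly the members of $\cH$ with slopes in $\{0,-1,\dots,-n\}$. Since
$P_j=\min_t(h_\bp(t)+jt)$, the relation $\bp\preceq\bq$ means $h_\bp\le h_\bq$,
and
\begin{equation}\label{eq:ops}
h_{\bp\vee\bq}=\max(h_\bp,h_\bq),\qquad
h_{\bp\wedge\bq}(t)=\max_j\bigl(\min(P_j,Q_j)-jt\bigr).
\end{equation}
So $h_{\bp\wedge\bq}$ is the maximum of those support lines of
$\env(h_\bp,h_\bq)$ that have integer slope. It may be smaller than the
envelope. We work with envelopes until Section~\ref{sec:main}.

We identify a function with its epigraph in the $(t,y)$-plane. The join is then
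the intersection $X\cap Y$, and the meet is the convex hull of $X\cup Y$, written
$[X,Y]$. For a balanced $\Lambda$, \eqref{eq:area} gives
$\Lambda(T)=-\int\sum c_i\tau_i\,w\,dt$. We call $-\int\sum c_i\tau_i\,dt$ the
\emph{area value} of $\Lambda$.

\begin{definition}
A \emph{region} is a Boolean combination of terms, intersected with the set
difference of two terms.
\end{definition}

By inclusion--exclusion, the indicator of a region is an integer combination of
indicators of terms, with coefficients summing to zero. Hence each region
defines a balanced integer expression $\Lambda$. Its area value is the area of
the region, and on $\cH$ the number $\Lambda(T)$ is the measure of the region
under $d\mu=w(t)\,dt\,dy$.

We will build counterexamples on other intervals first. A \emph{configuration}
assigns to the variables rational polygonal functions on $\R$ that agree outside
a bounded interval and tend to $+\infty$ at both ends. To \emph{pad} finitely
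many polygonal functions on $[t_1,t_2]$ is to join their end values linearly to
one common value at $t_1-1$ and $t_2+1$. If that value is large enough, padding
preserves convexity and commutes with the evaluation of any given finite set of
terms.

\section{Straight edges and margins in the lattice $\cH$}\label{sec:margin}
Fix two variables $U,V$, and put $W=[U,V]\setminus(U\cup V)$.

\begin{definition}
A \emph{pocket} is a connected component of $W$. A \emph{bridge} is a term
$[X\cap U,X\cap V]$, where $X$ is a variable.
\end{definition}

There are finitely many pockets, and each meets every vertical line in an
interval. We count the empty set and the whole plane as half-planes.

\begin{lemma}\label{lem:pocket}
Consider an assignment in $\cH$, a pocket $\Pi$, and a bridge $F$ that meets
$\Pi$.
\begin{enumerate}
\item[(a)] The boundary of $F$ meets $\Pi$ in a single segment, the \emph{edge}
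of $F$.
\item[(b)] The set $F$ lies on or above the line of its edge. A point of
$\Pi\setminus F$ that is joined to $F$ by a segment in $\Pi$ lies strictly below
this line.
\item[(c)] If $\hat F$ is a bridge and $\Pi$ meets both $F\setminus\hat F$ and
$\hat F\setminus F$, then the two edges intersect.
\end{enumerate}
In particular, on a convex subset of $\Pi$ every bridge agrees with a half-plane.
\end{lemma}

\begin{proof}
Let $u,v,f$ be the functions of $U,V,F$, and let $g=\min(u,v)$. Suppose that an
affine function $\ell$ is smaller than $g$ on an open interval and equals $g$ at
both ends. By convexity neither $u$ nor $v$ equals $\ell$ at both ends. So
$u-\ell$ and $v-\ell$ vanish at opposite ends and are strictly monotone in
opposite directions. Hence $u-v$ has exactly one zero in the interval.

The pocket lies over a component $I$ of $\{\env(u,v)<g\}$, on which the envelope
is affine. Thus $u-v$ has exactly one zero $t^*$ in $I$. The vertices of $F$ lie
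in $U\cup V$, so $f$ is affine on each component of $J=I\cap\{f<g\}$. Each
component therefore contains $t^*$, which proves (a).

The line of the edge supports $F$. A segment in $\Pi$ can leave $F$ only through
the edge, and it then stays below the line. This proves (b). For (c), the
function $f-\hat f$ takes both signs on the interval $J\cup\hat J$. At a zero we
have $f=\hat f<g$, so this zero lies in $J\cap\hat J$.
\end{proof}

Next we show that the combinatorial type of a line arrangement can force one of
its cells to be small. The \emph{sign vector} of a cell records which lines it
lies above. An arrangement is \emph{simple} if any two lines cross and no three
are concurrent.

\begin{lemma}\label{lem:arr}
For each $M\ge1$ there is a simple arrangement of rational nonvertical lines,
with a cell $Y$ and a closed triangle $\Sigma_0$ bounded by three of the lines,
that has the following property. In every arrangement of nonvertical lines with
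the same labels in which all its sign vectors occur, the corresponding sets
satisfy
\[
x+M(x'-x)\in\Sigma_0\qquad\text{for all }x,x'\in\overline Y.
\]
\end{lemma}

\begin{proof}
Take a triangle $\Sigma$ with vertices $v_1,v_2,v_3$ and barycentric coordinates
$\lambda_1,\lambda_2,\lambda_3$. Draw the line
$\lambda_1=a_2\lambda_2+a_3\lambda_3$ with $a_2=a_3=3/4$. It separates $v_1$ from
$v_2$, $v_3$ and the centroid. For $j=2,3$ let $q_j$ be its intersection with
the side $v_1v_j$, and draw a line that strictly separates the centroid from
$v_2,v_3,q_j$. Do the same at the other two vertices. The \emph{core} of $\Sigma$
is the cell of these twelve lines that contains the centroid.

Choose such triangles $\Sigma_0,\dots,\Sigma_s$, each inside the core of the
previous one, with $(4/3)^s\ge M$. Perturb all the lines slightly so that the
arrangement is simple, rational and has no vertical line. Let $Y$ be a cell in
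$\Sigma_s$.

Now consider a second arrangement as in the statement. Simple arrangements are
exactly those with the largest number of cells, so the second one is simple and
has the same sign vectors. These determine the triangle bounded by three lines:
its signs are opposite to the missing ones. They also determine the side of a
line on which two other lines cross: it is the side on which all four sign
patterns of those two occur. Hence all the separations and inclusions above
persist, for the corresponding cores and for some $a_2,a_3>0$.

The set $\Sigma\cap\{\lambda_1\le a_j\lambda_j\}$ is the convex hull of
$v_2,v_3,q_j$. So on the core
\[
\max(a_2\lambda_2,a_3\lambda_3)<\lambda_1<a_2\lambda_2+a_3\lambda_3 .
\]
For $x,x'$ in the core, the ratios $r_i=\lambda_i(x')/\lambda_i(x)$ therefore
satisfy $r_1\le r_2+r_3$, and similarly at the other vertices. Exchanging $x$ and
$x'$ gives the same inequalities for the numbers $1/r_i$. Hence
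$\max r_i\le4\min r_i$. Since $\sum\lambda_i(x)r_i=1$, every $r_i\ge1/4$, which
says that $x+\frac43(x'-x)\in\Sigma$. Apply this $s$ times.
\end{proof}

The next lemma certifies this situation by a Boolean condition on one point. We
write $\D_R$ for the disc of radius $R$ about the origin.

\begin{lemma}\label{lem:cert}
For each $M\ge1$ there is a region $\Cert\subseteq W$ with these properties.
\begin{enumerate}
\item[(a)] For every assignment in $\cH$ and every pocket $\Pi$ that meets
$\Cert$, there is a compact convex set $Y_\Pi\supseteq\Cert\cap\Pi$ such that
$x+M(x'-x)\in\Pi$ for all $x,x'\in Y_\Pi$.
\item[(b)] There is an assignment of rational polygonal functions on a compact
interval for which $W$ is one triangle and $\Cert\supseteq\D_{1000}$. Moreover,
if $X$ is the epigraph of a line that meets $\D_{1000}$ and has slope in
$[-5,5]$, then $[X\cap U,X\cap V]=X$.
\end{enumerate}
\end{lemma}

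\begin{proof}
Call a region \emph{basic} if it has the form
$X=X_0\setminus(X_1\cup\dots\cup X_s)$ with terms $X_i$. Intersections of basic
regions are basic. Given such an $X$, take new variables $A_0,B_0$ and put
$A=A_0\cap X_0\cap[U,V]$, $B=B_0\cap[U,V]$ and $K=[A,B]$. Define the basic region
\[
\Diamond X=K\setminus\Bigl([K\cap U,B]\cup[K\cap V,B]\cup
\bigcup_{i\ge1}[A\cap X_i,B]\Bigr).
\]
A point $x\in\Diamond X$ lies on a segment from some $a\in A$ to some $b\in B$.
The excluded sets force $a\in X$, and they force the segment $ax$ to avoid
$U\cup V$. Thus \emph{each point of $\Diamond X$ is joined to a point of $X$ by a
segment in $W$.}

Take one bridge $F_i$ for each line of Lemma~\ref{lem:arr}. For each sign vector
$\sigma$ of that arrangement, let $W_\sigma$ be the part of $W$ that lies in
$F_i$ exactly when $\sigma_i=+$. Write $W_Y$ for the region that belongs to the
cell $Y$, and $W_+$ for the one with all signs positive. Put
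\[
\Cert=W_Y\cap\Diamond\Bigl(W_+\cap\bigcap_\sigma\Diamond W_\sigma\Bigr).
\]

(a) A point $x\in\Cert\cap\Pi$ is joined by a segment in $\Pi$ to a point that
lies in all the $F_i$. That point is joined in the same way to each $W_\sigma$.
By Lemma~\ref{lem:pocket}(b), raising these points slightly shows that the lines
of the edges realize every $\sigma$, and that $x$ lies in the closure $Y_\Pi$ of
their cell $Y$. By Lemma~\ref{lem:pocket}(c), the sides of $\Sigma_0$ lie on
edges. Hence $\Sigma_0\subseteq\Pi$, and Lemma~\ref{lem:arr} applies.

(b) Choose a rational point in each cell of the arrangement, and two further
rational points $x_0\in Y$ and $x_+$ in the top cell, all with distinct
abscissas. On $[-R,R]$ let $u=y_0+st$ and $v=y_0-st$. Take $s$, then $y_0$, then
$R$ large. Then $W$ is a triangle with all chosen points in its interior. Each
line of the arrangement starts in $U$ and ends in $V$, and so does each line of
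slope in $[-5,5]$ that passes near $x_0$. The epigraph of such a line equals its
own bridge. Let the $F_i$ be the epigraphs of the lines of the arrangement.

Suppose that $a$ is interior to a basic region $X\subseteq W$, and that $x$ is
interior to $W$ and has a different abscissa. We choose $A_0,B_0$ so that $x$ is
interior to $\Diamond X$. Take $b$ interior to $W$, on the line $ax$ and beyond
$x$. Let $A_0$ and $B_0$ be V-shaped epigraphs that meet this line only at their
apexes $a$ and $b$. Then $K$ meets the line in the segment $ab\subseteq W$. So
each excluded set meets the line only at $b$, and misses $x$. Now lower $B_0$
slightly. Both lattice operations are continuous in the uniform norm, so $x$
stays outside the excluded sets, and it becomes interior to $K$.

Apply this first with $x=x_+$, for each $\sigma$, and then with $x=x_0$ and
$a=x_+$. Then $x_0$ is interior to $\Cert$. A rational translation and dilation
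finish the proof.
\end{proof}

\section{Encoding polynomials by area inequalities}\label{sec:machine}
Fix $k,d\ge1$. For $x\in\N^k$ let $\omega(x)=(x^\nu)_{|\nu|\le d}$ be the vector
of monomials. There are integer matrices $A_1,\dots,A_k$ such that $A_\sigma$
sends $\omega(x)$ to the vector obtained by increasing $x_\sigma$ by one. Let
$A_{k+1}$ be the identity, and put
\[
\cZ=\{\lambda\,\omega(x):\lambda\in\R,\ x\in\N^k\}.
\]
Each pocket will hold a vector that is meant to lie in $\cZ$. It will either be
a multiple of $\omega(0)$, or be computed from the vector in another pocket.

\subsection{The regions}
The construction uses integers $M,P,N$, which are fixed below. Take $P$ disjoint
sets of variables, called \emph{colours} and indexed modulo $P$. A prime refers
to the next colour. Each colour has its own $U,V,W$, its own region $\Cert$ from
Lemma~\ref{lem:cert} with parameter $2M$, and the following objects. \emph{All
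regions of a colour are intersected with its $W$.} We list \emph{penalty}
regions, and write $\Pen$ for their union in one colour.

\smallskip\noindent\textbf{Grid.}
For $|i|,|j|\le300$ and $|l|\le600$ take bridges $E^1_i,E^2_j,E^3_l$. Their
\emph{nominal} positions are $\{y+t\ge i\}$, $\{y-t\ge j\}$ and $\{2y\ge l\}$.
Put $B=E^3_0$ and $\Delta=(E^1_{-1}\cap E^2_0)\setminus B$. Nominally $\Delta$ is
a triangle of area $1/4$, whose top side joins $(-1,0)$ to $(0,0)$. We penalize
\begin{equation}\label{eq:grid}
E^s_{i+1}\setminus E^s_i,\qquad (E^1_i\cap E^2_j)\setminus E^3_{i+j},\qquad
E^3_{i+j}\setminus(E^1_i\cup E^2_j),\qquad \Delta\setminus\Cert,
\end{equation}
for all indices in range. The regions
$(E^1_i\setminus E^1_{i+1})\cap(E^2_j\setminus E^2_{j+1})$ are the
\emph{squares}. A square is \emph{central} if its nominal position meets
$\D_{30}$.

\smallskip\noindent\textbf{Pins.}
Let $\ell$ be a line with integer slope and intercept. To \emph{pin} a term $F$
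to $\ell$ is to penalize $D\setminus F$ for each central square $D$ that is
nominally on or above $\ell$, and $D\cap F$ for each one that is nominally on or
below $\ell$. Take bridges $L_1,\dots,L_5$, and pin $L_i$ to $y=4(t-i)$. A
\emph{wire} is a bridge pinned to $y=0$. We make $B$ a wire.

\smallskip\noindent\textbf{Links.}
For $i=1,2,3$ put $Q_i(F)=[F\cap L_i,\ E^3_{16}\cap L_{i+2}]$. To impose the
\emph{link} $F\sim_i\hat F$ is to penalize the symmetric difference of $Q_i(F)$
and $Q_i(\hat F)$ within the square with nominal centre $(i+\frac32,3)$.

\smallskip\noindent\textbf{Equations.}
A \emph{register} is a wire $F$ with the link $F\sim_1B$. To impose an
\emph{addition} $F_1+F_2=F_3$ of registers is to take new wires $X_1,X_2$ and
impose
\begin{equation}\label{eq:add}
X_1\sim_2B,\quad X_1\sim_3F_1,\quad X_2\sim_1X_1,\quad X_2\sim_2F_2,\quad
X_2\sim_3F_3 .
\end{equation}
To impose a homogeneous linear equation with integer coefficients, write it with
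nonnegative coefficients on both sides. Then compute both sides by repeated
additions, starting from the zero register $B$ and ending in the same new
register.

\smallskip\noindent\textbf{Modes.}
Take variables $J_0,\dots,J_{k+1}$. Let $D_\pm$ and $D_0$ be the squares that
nominally contain $(\pm100,100)$ and $(0,-100)$. Penalize
$D_\pm\setminus J_\sigma$ for every $\sigma$, and also
$D_0\setminus\bigcup_\sigma J_\sigma$. A penalty is imposed \emph{in mode
$\sigma$} by intersecting it with $J_\sigma$. Take three vectors of registers,
$z$, $\tilde z$ and $o$, indexed by $|\nu|\le d$, and impose
\begin{equation}\label{eq:modes}
\begin{array}{lll}
z_\nu=0\ \ (\nu\ne0),&o=0&\text{in mode }0,\\
Nz=A_\sigma\tilde z,&o=0&\text{in mode }\sigma=1,\dots,k,\\
Nz=A_{k+1}\tilde z,&o=z&\text{in mode }k+1.
\end{array}
\end{equation}

\noindent\textbf{Predecessor.}
Let $\Gamma(t,y)=(t+1,\,y+t-2)$. In every mode $\sigma\ge1$ we do three things.
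We penalize $D\setminus\Cert'$ for each central square $D$. We pin the three
bridges that define $\Delta'$ to the $\Gamma$-images of their nominal lines,
which are $y=-3$, $y=2t-4$ and $y=t-3$. We impose $B\sim_3B'$ and
$\tilde z_\nu\sim_3z'_\nu$ for all $\nu$.

\smallskip
Finally, let $\Out_\nu$ be the intersection of $\Delta\cap\Cert$ with the
register $o_\nu$. Let $\Lambda_{\Pen}$ and $\Lambda_\nu$ be the expressions of
the regions $\Pen$ and $\Out_\nu$, summed over the colours.

\subsection{What a small penalty forces}
Fix any assignment in $\cH$. Constants in $O(\cdot)$ depend only on $\alpha,k,d$.

\begin{definition}
A \emph{stage} is a pocket $\Pi$, of any colour, that meets $\Cert$ and for which
the convex set $C=\Delta\cap Y_\Pi$ has positive area. Let $C^*\subseteq\Pi$ be
the dilation of $C$ by the factor $M$ about its centroid. Put $m=\mu(C)$ and
$\pi=\mu(\Pen\cap\Pi)$. The stage is \emph{good} if the area of $\Pen\cap C^*$ is
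less than $\eta$ times that of $C$, and \emph{bad} otherwise.
\end{definition}

Let $t_C$ be the abscissa of the centroid. The dilation of $C$ by $2M$ lies in
$\Pi\subseteq\{t>0\}$. Also, the centroid of a plane convex body divides each of
its widths in a ratio of at most $2:1$. Hence $t_C/2\le t\le2t_C$ on $C^*$, and
$w$ varies there by a bounded factor. In particular,
\begin{equation}\label{eq:bad}
m=O(\pi)\quad\text{for every bad stage.}
\end{equation}
Two half-planes of the form $\{y\ge st+q\}$ are \emph{$\varepsilon$-close} if
their coefficients differ by at most $\varepsilon$.

\begin{lemma}\label{lem:chart}
Let $\varepsilon>0$. If $M$ is large enough and $\eta$ is small enough, depending
only on $\varepsilon$, then each good stage has affine coordinates, called its
\emph{chart}, with these properties. The set $C^*$ contains $\D_{1000}$, the area
of $C$ lies in $[\frac15,\frac13]$, and on $C^*$ the grid bridges are
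$\varepsilon$-close to their nominal positions. Moreover, if the pin regions of a
half-plane, for one of the lines $\ell$ used above, have area less than $\eta$,
then it is $\varepsilon$-close to the half-plane above $\ell$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $M\to\infty$ and $\eta\to0$, each with at
most one pinned half-plane. By an affine map, put the centroid of $C$ at the
origin and place $C$ between two fixed concentric discs. The sets $C^*$ then
exhaust the plane. Pass to a subsequence along which $C$ and all the half-planes
converge. In the limit the first three kinds of regions in \eqref{eq:grid} are
null. So is $\Delta\setminus C$, because $\Cert\cap\Pi\subseteq Y_\Pi$. Thus the
limit of $\Delta$ is the limit of $C$, and is a nondegenerate triangle. After one
more affine map its three half-planes are nominal.

By nestedness the limit grid is $\{y+t\ge a_i\}$, $\{y-t\ge b_j\}$,
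$\{2y\ge c_l\}$, where the constants may be infinite. By \eqref{eq:grid}, if two
of $a_i,b_j,c_{i+j}$ are finite, then so is the third, and $a_i+b_j=c_{i+j}$.
From $a_{-1}=-1$ and $b_0=c_0=0$ we get $a_0=0$ and $b_1=1$. Then
$a_i=c_i=a_{i-1}+1$, and it follows that the whole grid is nominal.

Each line $\ell$ passes through two grid vertices in $\D_{20}$. At each of them
one square lies above $\ell$ and one lies below. So the pinned half-plane
converges to the one above $\ell$. This is a contradiction.
\end{proof}

We fix a sufficiently small absolute $\varepsilon$, and then a sufficiently large
$M\ge250$ and a sufficiently small $\eta$. For a good stage let $e<\eta$ be the
area of $\Pen\cap C^*$ in the chart. On $\D_{40}$ the density of $\mu$ in the
chart has Lipschitz constant $O(m)$, and on $C^*$ it is comparable to $m$. Hence
\begin{equation}\label{eq:good}
me=O(\pi).
\end{equation}
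Some $J_\sigma$ meets all three squares $D_+,D_-,D_0$. By convexity it contains
$\D_{40}$, and hence all central squares. We choose one such $\sigma$ and call it
the \emph{mode of the stage}.

\begin{lemma}\label{lem:link}
Suppose that on $\D_{40}$ the grid bridges and the $L_j$ are half-planes
sufficiently close to their nominal positions. Suppose that $F$ and $\hat F$ are
each sufficiently close there to $\{y\ge0\}$, or to $\{y\ge t-3\}$ if $i=3$. Let
$q$ and $\hat q$ be the points where their lines cross the line of $L_i$. Then
the area of the region of the link $F\sim_i\hat F$ lies between two positive
absolute multiples of $|q-\hat q|$.
\end{lemma}

\begin{proof}
Each of these convex sets is contained in its half-plane. So $F\cap L_i$ lies in
a wedge with apex $q$ near $(i,0)$, whose sides have slopes near $0$ (or $1$) and
$4$. Likewise $E^3_{16}\cap L_{i+2}$ lies in a wedge with apex $r$ near
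$(i+4,8)$, whose sides have slopes near $0$ and $4$. The line $qr$ has slope near
$2$, so $Q_i(F)$ lies above it. Also, $Q_i(F)$ contains the triangle with
vertices $q$, $r$ and $(i,10)$. Within the square of the link, $Q_i(F)$ is
therefore exactly the half-plane above $qr$. The lines $qr$ and $\hat qr$ pass
near the centre of that square and cross well outside it, which gives the claim.
\end{proof}

In the chart of a good stage, let $\varphi_F(t)$ be the height of the line of a
wire $F$ above the line of $B$. The \emph{value} of a register is the slope of
$\varphi_F$. We write $z,\tilde z,o$ also for the vectors of values, and put
$\delta=\dist(z,\cZ)$. Note that $\delta\le|z|=O(1)$.

\begin{lemma}\label{lem:arith}
In a good stage, the equations \eqref{eq:modes} of its mode hold up to $O(e)$.
Moreover, there is a number $0\le\kappa=O(m)$ such that, for all $\nu$,
\[
\mu(\Out_\nu\cap\Pi)=\kappa\,(o_\nu)_++O(me).
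\]
\end{lemma}

\begin{proof}
Consider the two corners of squares near $(0,0)$ and $(1,0)$. A wire that misses
such a corner by a distance $s$ cuts a penalized triangle of area comparable to
$s^2$ from the square above or below it. Applying this to $F$ and $B$ gives
\begin{equation}\label{eq:quad}
\|\varphi_F\|^2=O(e),
\end{equation}
for any fixed norm on affine functions.

Let $t_i$, which is near $i$, be the abscissa at which $L_i$ crosses $B$. Let
$s_i$, which is near $4$, be the difference of their slopes. By \eqref{eq:quad},
$F$ crosses $L_i$ at the abscissa
\begin{equation}\label{eq:cross}
t_i+\varphi_F(t_i)/s_i+O(e).
\end{equation}
By Lemma~\ref{lem:link}, a link $F\sim_i\hat F$ between wires of the stage gives
$\varphi_F(t_i)=\varphi_{\hat F}(t_i)+O(e)$. A register of value $a$ thus has
$\varphi_F=a(t-t_1)+O(e)$.

In \eqref{eq:add}, the affine functions $\varphi_{X_2}-\varphi_{X_1}$ and
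$\varphi_{F_2}$ agree up to $O(e)$ at $t_1$ and $t_2$, and hence at $t_3$. So
$\varphi_{F_3}(t_3)=\varphi_{F_1}(t_3)+\varphi_{F_2}(t_3)+O(e)$, and the values
add up to $O(e)$. This proves the first claim.

Up to area $e$, the set $\Out_\nu\cap\Pi$ is the sliver of the triangle $\Delta$
between its top side and the line of $o_\nu$. On that side $t_1-t>0$, so the
sliver has thickness $(o_\nu)_+(t_1-t)+O(e)$. By \eqref{eq:quad}, its two ends
and the variation of the density across it contribute $O(me)$. Take $\kappa$ to
be the integral over the top side of $t_1-t$ times the density.
\end{proof}

\begin{lemma}\label{lem:pred}
There is an injective map $\Pi\mapsto\Pi'$ from the good stages of nonzero mode
to the stages, such that $m\le C_0m'$ with $C_0$ depending only on $\alpha$. If
$\Pi'$ is good, then $\tilde z=\theta z'+O(e+e')$ for some scalar $\theta$ with
$|\theta|\le1$.
\end{lemma}

\begin{proof}
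Work in the chart of $\Pi$. The set $\D_{29}\setminus\Cert'$ has area less than
$\eta$. So the convex set $[U',V']$ contains $\D_1$. The convex sets
$U'\cap\D_1$ and $V'\cap\D_1$ have area less than $\eta$, so they lie in strips
of width $O(\sqrt\eta)$. Hence some disc of radius $1/5$ in $\D_1$ lies in $W'$,
and thus in one pocket $\Pi'$ of the next colour. The convex set $Y_{\Pi'}$
misses area less than $\eta$ of this disc, so it contains the concentric disc of
radius $1/10$. Lemma~\ref{lem:cert}(a) now gives $\D_{40}\subseteq\Pi'$.

The primed bridges are therefore half-planes on $\D_{40}$. By the pins, $\Delta'$
is there a triangle close to the $\Gamma$-image of the nominal $\Delta$. So
$\Pi'$ is a stage, and its convex set $C'$ has area at least $1/5$ and lies in
$\D_5\subseteq\Pi$. This gives $m\le C_0m'$. It also gives injectivity, because
pockets of one colour are disjoint.

Suppose that $\Pi'$ is good. Comparing the three lines of $\Delta'$ in the two
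charts shows that the change from the chart of $\Pi'$ to that of $\Pi$ is
$O(\varepsilon)$-close to $\Gamma$. By \eqref{eq:cross}, the crossings of
$\tilde z_\nu$ and $B$ with $L_3$ differ in abscissa by $a\tilde z_\nu+O(e)$,
with $a$ near $1/2$. In the chart of $\Pi'$ the line of $L_3$ is close to
$y=3(t-2)$. The same computation there shows that the crossings of $z'_\nu$ and
$B'$ with this line differ in abscissa by $a'z'_\nu+O(e')$, with $a'$ near
$1/3$. Returning to the chart of $\Pi$ multiplies this by a factor near $1$. None
of these factors depends on $\nu$. Lemma~\ref{lem:link}, applied to $B\sim_3B'$
and $\tilde z_\nu\sim_3z'_\nu$, gives the claim with $\theta$ near $2/3$.
\end{proof}

We fix an integer $N\ge2C_0\max_\sigma\|A_\sigma\|$, and come to the main result
of the section.

\begin{theorem}\label{thm:areas}
For a suitable $P$ there is an integer $K$ such that the following holds for
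every polynomial $f=\sum_{|\nu|\le d}f_\nu x^\nu$ with all $|f_\nu|\le1$. Put
$\Lambda_f=K\Lambda_{\Pen}+\sum f_\nu\Lambda_\nu$.
\begin{enumerate}
\item[(a)] If $f\ge0$ on $\N^k$, then $\Lambda_f(T)\ge0$ for every assignment in
$\cH$.
\item[(b)] Otherwise $\Lambda_f$ has negative area value at some configuration.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider a good stage. In mode $0$, Lemma~\ref{lem:arith} gives
$\delta=O(e)$, so $m\delta=O(\pi)$. In any other mode, if $\Pi'$ is bad, then
$m\delta=O(m')=O(\pi')$ by \eqref{eq:bad}. If $\Pi'$ is good, then
$z=(\theta/N)A_\sigma z'+O(e+e')$. The set $\cZ$ is mapped into itself by scalars
and by $A_\sigma$. So \eqref{eq:good} and the choice of $N$ give
\[
m\delta\le\tfrac12m'\delta'+O(\pi+\pi').
\]
Sum over the finitely many good stages. By injectivity,
\begin{equation}\label{eq:sum}
\sum_{\text{good}}m\delta=O\Bigl(\sum_{\text{all}}\pi\Bigr)=O(\Lambda_{\Pen}(T)).
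\end{equation}

The function $o\mapsto\sum f_\nu(o_\nu)_+$ has a bounded Lipschitz constant. At
$\lambda\omega(x)$ it equals $\lambda_+f(x)\ge0$. In a good stage $o$ is within
$O(e)$ of $0$ or of $z$. So Lemma~\ref{lem:arith} yields
\[
\sum_\nu f_\nu\,\mu(\Out_\nu\cap\Pi)\ge-O(m\delta+\pi).
\]
In a bad stage $\Out_\nu\cap\Pi\subseteq C$, so the same sum is at least
$-O(\pi)$. Pockets that are not stages contribute nothing. By \eqref{eq:sum},
claim (a) holds for some $K$ that does not depend on $f$.

\smallskip
(b) Let $f(x)<0$, and put $j_0=1+\sum x_i$. We use sites $j=0,\dots,j_0$. Site
$j_0$ has mode $0$, with $z=\omega(0)$ and $\tilde z=0$. Among the sites
$1,\dots,j_0-1$, exactly $x_\sigma$ have mode $\sigma$. Site $0$ has mode $k+1$.
At each site $j<j_0$, let $\tilde z$ be $2/3$ of the vector $z$ at site $j+1$.
Determine $z$ and $o$ by \eqref{eq:modes}. Then $o=\lambda\omega(x)$ with
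$\lambda>0$ at site $0$, and $o=0$ elsewhere.

At each site start from the assignment of Lemma~\ref{lem:cert}(b). Put the grid
and the $L_i$ in their nominal positions. Let $J_\sigma$ be $\{y\ge-200\}$ for
the mode of the site, and $\{y\ge50\}$ for the other modes. For a small rational
$\xi>0$, give a register of value $a$ the line $y=\xi a(t-1)$. Choose the
auxiliary wires of the active mode so that wires linked by $\sim_i$ have equal
heights at $t=i$. This is possible because the additions are exact. All unused
wires equal $B$.

Pad these functions, and continue them to $\R$ with common steep slopes. Then
they agree outside a bounded interval $I$. Their values on $I$ and their slopes
have absolute bounds, and so do those of the terms in $W$, in $\Cert$ and in the
bridges. Put $q(t)=\frac12(t-\frac52)^2$. The map $\Gamma^j$ preserves area and
sends the graph of $g$ to that of
\[
t\mapsto q(t)+(g-q)(t-j).
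\]
Give site $j$ the colour $j\bmod P$. Assign to each variable the maximum of these
images over the sites of its colour, or the zero function if there is no such
site.

Since $g-q\to-\infty$ uniformly, a large absolute $P$ ensures that the intervals
$I+j$ of one colour are disjoint, and that on $I+j$ the maximum is attained at
site $j$. Outside these intervals the variables of that colour agree. So the
gluing commutes with the terms just named, and $W$ consists of one triangle for
each site. Finally take the maximum of every variable with one steep V-shaped
function that is inactive on all the intervals. The result is a configuration.

In the coordinates of site $j$, site $j+1$ appears as its $\Gamma$-image, so
$\Cert'$ covers the central squares. All penalty regions are therefore null,
except for pins of wires and for links. The pins have area $O(\xi^2)$, because
squares on one side of $y=0$ touch it only at corners. Linked lines cross $L_i$
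at points that agree to first order in $\xi$. For the links between sites this
is the identity $\tilde z_\nu/2=z'_\nu/3$. By Lemma~\ref{lem:link}, the links also
have area $O(\xi^2)$. Since $\int_{-1}^0(1-t)\,dt=3/2$, the area value of
$\Lambda_f$ is
\[
\tfrac32\,\xi\lambda f(x)+O_{x}(\xi^2),
\]
which is negative for small $\xi$.
\end{proof}

\section{Undecidability for the Sharma-Mittal entropy on the majorization
lattice}\label{sec:main}
We now pass from $T$ on $\cH$ to $S$ on $\cP_n$. For variables $\ba,\bb,\bc$
define two terms and a balanced expression by
\begin{equation}\label{eq:lu}
\bl=\bc\vee(\ba\wedge\bb),\qquad \bu=(\bc\vee\ba)\wedge(\bc\vee\bb),\qquad
\Theta=(\bc\vee\ba)+(\bc\vee\bb)-2(\bc\vee\ba\vee\bb).
\end{equation}
In every lattice $\bl\preceq\bu$. The following estimates show why $\Theta$
controls the errors. Constants in this section do not depend on $n$ or on the
assignment.

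\begin{lemma}\label{lem:wedge}
Let $\ba,\bb,\bc\in\cP_n$. Put $\delta=T(\bl)-T(\bu)$, and let $\varrho(t)$ be
the distance from $t$ to $\{h_\bl=h_\bu\}$. Then
\begin{gather}
\delta\le G(\bc\vee\ba)+G(\bc\vee\bb),\label{eq:w1}\\
\int_0^1\varrho\,w\,dt=O(\Theta(T)),\label{eq:w2}\\
\delta^2=O\bigl(\Theta(T)\,(G(\bl)+G(\bu)+\delta)\bigr).\label{eq:w3}
\end{gather}
\end{lemma}

\begin{proof}
Write $a,b,l,u$ for the corresponding members of $\cH$, and let $\varphi=u-l$.
Fix $t$ with $\varphi(t)>0$. There $h_\bc\le l<u\le\max(h_\bc,a)$, so
$a=h_{\bc\vee\ba}\ge u$. The same holds for $b$. Let $-i$ and $-j$ be any integer
slopes of support lines of $a$ and $b$ at $t$, say with $i\le j$. By
\eqref{eq:ops},
\[
l(t)\ge\min(A_j,B_j)-jt\ge\min(A_i,B_j)-jt\ge u(t)-(j-i)t .
\]
In particular $a$ and $b$ have no common support slope on $\{\varphi>0\}$. So
$a-b$ is monotone on each component of this set, and there
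\begin{equation}\label{eq:slope}
|a'-b'|\ge\max(1,\varphi/t).
\end{equation}
Thus $\varphi\le t(|a'|+|b'|)$ on this set, and \eqref{eq:w1} follows from
\eqref{eq:area}.

Next, $\Theta(T)\ge\int_{\{\varphi>0\}}|a-b|\,w$. On each component, bound
$|a-b|$ from below by the integral of $|a'-b'|$ from the point where $|a-b|$ is
smallest, and exchange the integrals. Each $t$ then receives at least the
$w$-measure of an adjacent interval of length $\varrho(t)/2$. Since
$\varrho(t)\le t$, the weight on that interval is comparable to $w(t)$. Hence
$\int|a'-b'|\varrho\,w=O(\Theta(T))$. With \eqref{eq:slope} this gives
\eqref{eq:w2}, and also $\int\varphi\,(\varrho/t)\,w=O(\Theta(T))$.

By the Cauchy--Schwarz inequality, \eqref{eq:w3} follows once we show that
\[
\int_{\{\varphi>0\}}\varphi\,(t/\varrho)\,w\le G(\bu)+2^\alpha G(\bl)+2\delta .
\]
Let $t$ lie in the component $(t_1,t_2)$. If $\varrho=t_2-t$, then
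$\varphi(t)\le u(t)-u(t_2)\le\varrho|u'(t)|$. If $\varrho=t-t_1\le t/2$, then
$\varphi(t)\le l(t_1)-l(t)\le\varrho|l'(t/2)|$. Otherwise $t/\varrho<2$. By
\eqref{eq:area}, these three cases give the three summands.
\end{proof}

\begin{lemma}\label{lem:range}
There are terms $\bl_0\preceq\bu_0$ in three variables such that
$H_\alpha(\bl_0)-H_\alpha(\bu_0)=O(1)$ on every $\cP_n$, while $\bl_0\ne\bu_0$
for some rational assignment in $\cH$.
\end{lemma}

\begin{proof}
\textbf{Case:} $\alpha\le1$. Take the terms in \eqref{eq:lu}. Since $G$ is
Schur-concave, \eqref{eq:w1} gives $\delta\le2G(\bu)$. For $\alpha=1$ this says
$\delta\le2$. For $\alpha<1$ it gives $G(\bl)\le3G(\bu)$.

\textbf{Case:} $\alpha>1$. Take $\bl_0=(\bc\wedge\ba)\vee(\bc\wedge\bb)$ and
$\bu_0=\bc\wedge(\ba\vee\bb)$. The partial sums of $\ba\vee\bb$ are at most
$A_j+B_j$. So those of $\bu_0$ are at most twice those of $\bl_0$. Sums of an
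increasing convex function respect weak majorization \cite{MO}, so
$G(\bu_0)\le2^\alpha G(\bl_0)$.

The two distributive laws are equivalent, so it remains to violate one of them
among the rational members of $\cH$. The functions of $\ba=(0.6,0.2,0.2)$ and
$\bb=(0.5,0.5,0)$ cross transversally at $t=0.4$, so they have a pocket. Let
$\bc\in\cH$ have its only interior vertex at a rational interior point of that
pocket. Then $\bc\vee(\ba\wedge\bb)$ has a vertex there, whereas the bridge
$(\bc\vee\ba)\wedge(\bc\vee\bb)$ does not.
\end{proof}

Take $\bl_0,\bu_0$ in three new variables, and write
$\bar x=(x\vee\bl_0)\wedge\bu_0$. From now on $\bl,\bu,\Theta$ are formed from
$\bar\ba,\bar\bb,\bar\bc$, where $\ba,\bb,\bc$ are three more new variables. For
an expression $\Lambda$, let $\Lambda^\sharp$ be obtained by replacing each
variable $x$ with $x^\sharp=(\bar x\vee\bl)\wedge\bu$.

\begin{lemma}\label{lem:transfer}
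Let $\Lambda$ be a balanced expression.
\begin{enumerate}
\item[(a)] There is a constant $C_\Lambda$ with the following property. Given an
assignment in $\cP_n$, put $\psi=\Psi'(T(\bu))$, and evaluate $\Lambda(T)$ in
$\cH$ at the functions $h_{x^\sharp}$. Then
$|\Lambda^\sharp(S)-\psi\Lambda(T)|\le C_\Lambda\Theta(S)$.
\item[(b)] If $\Lambda$ has negative area value at a configuration, then
$\Lambda^\sharp+K'\Theta$ is not valid for $S$, for any real $K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The terms of $\Lambda^\sharp$ lie between $\bl$ and $\bu$. These two, and the
terms of $\Theta$, lie between $\bl_0$ and $\bu_0$. On that range, by
Lemma~\ref{lem:range} and \eqref{eq:Psi}, $G$ and $\Psi'$ vary by bounded
factors, and $T$ varies by $O(G(\bu))$. Since $\Theta$ is a sum of two
nonnegative differences, $\psi\Theta(T)=O(\Theta(S))$. Taylor's formula and
\eqref{eq:w3} give
\[
\Lambda^\sharp(S)-\psi\Lambda^\sharp(T)=O(\psi\delta^2/G(\bu))=O(\Theta(S)).
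\]
It remains to compare the two meets. Let $\bl\preceq\bp,\bq\preceq\bu$ and
$g=\env(h_\bp,h_\bq)$. We claim that
\begin{equation}\label{eq:kink}
0\le g-h_{\bp\wedge\bq}\le\varrho .
\end{equation}
The two functions agree on pieces of $g$ with integer slope. A piece $[t_1,t_2]$
with slope $s\notin\mathbb Z$ joins a vertex of $h_\bp$ to a vertex of $h_\bq$.
At these vertices, $h_\bp$ and $h_\bq$ have support lines of all slopes between
$\lfloor s\rfloor$ and $\lceil s\rceil$. So the support lines of $g$ with these
two slopes pass through the left and the right end of the piece, respectively.
Hence $g-h_{\bp\wedge\bq}\le\min(t-t_1,t_2-t)$ on it. Moreover $h_\bl$ cannot
touch $g$ inside the piece, as it would then have slope $s$. So $h_\bl<h_\bu$ on
$(t_1,t_2)$, and \eqref{eq:kink} follows.

Let $\tau$ be a term of depth at most $r$. Let $g_\tau$ be its value in $\cH$ at
the functions $h_{x^\sharp}$, and let $h_\tau$ be the function of its value in
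$\cP_n$ at the $x^\sharp$. We show by induction that
$g_\tau-r\varrho\le h_\tau\le g_\tau$. Joins and the upper bound are immediate.
For $\tau=\tau_1\wedge\tau_2$ consider $\max(h_\bl,\,g_\tau-(r-1)\varrho)$. This
function is convex on each component of $\{\varrho>0\}$, is at least $h_\bl$
there, and equals $h_\bl$ elsewhere. So it is convex. It lies below $h_{\tau_1}$
and $h_{\tau_2}$, and hence below their envelope. Now apply \eqref{eq:kink}. By
\eqref{eq:w2} we conclude that $\Lambda^\sharp(T)-\Lambda(T)=O(\Theta(T))$, which
proves (a).

\smallskip
(b) Let the functions $x_i$ of the configuration agree outside $[-R_0,R_0]$, and
let $c$ be their envelope. Take a rational $y_0$ that exceeds them all on
$[-R_0,R_0]$. Put $a=y_0+\gamma t$ and $b=y_0-\gamma t$, with $\gamma>0$ small and
rational. Restrict all functions to $[-R,R]$, with $R$ so large that
$\env(a,b)=y_0-\gamma R<c$, and $c>a,b$ near $\pm R$.

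Then the terms in \eqref{eq:lu} satisfy $\bl=c\le x_i\le\bu$, because each $x_i$
lies below $\max(c,a)$ and $\max(c,b)$. The area value of $\Theta$ is
$\int|\max(c,a)-\max(c,b)|$. This tends to $0$ with $\gamma$, uniformly in $R$,
since $c$ grows linearly. So for small $\gamma$ the area value of
$\Lambda+K'\Theta$ is negative. Its integrand vanishes near $\pm R$. Pad the
functions, and subtract a constant so that they vanish at $\pm(R+1)$. This does
not change the area value.

Choose the rational assignment of Lemma~\ref{lem:range}, with values
$l_0\ne u_0$ in $\cH$. The function $l_0$ is not affine on a component of
$\{l_0<u_0\}$, so $(l_0+u_0)/2$ has a vertex $t_0$ there. Replace this average on
a short rational interval $[t_0-s,t_0+s]$ by its chord, and call the result
$g_0$. Then $l_0\le g_0\le u_0$, the chord lies strictly above $l_0$, and its
ends are vertices of $g_0$. Send each padded function $x$, extended by zero, to
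\[
g_0(t)+\zeta\,x\bigl((R+1)(t-t_0)/s\bigr).
\]
For small rational $\zeta>0$, this sends the values of all our subterms to
members of $\cH$ between $l_0$ and $u_0$, and it commutes with the operations. So
the substitutions $x\mapsto\bar x$ and $x\mapsto x^\sharp$ change nothing.

Fix $s$ so small that $w$ is nearly constant on the chord. Then
$(\Lambda^\sharp+K'\Theta)(T)=-c_1\zeta$, with $c_1>0$ independent of $\zeta$.
Since the expression is balanced, its value for $S$ is
$-\Psi'(T(g_0))c_1\zeta+o(\zeta)$. Fix $\zeta$ so that this is negative.

Finally, let $n_0$ be a common denominator of the slopes of all subterms. Replace
each function $h(t)$ by $h(n_0t)$, extended by zero. This commutes with the
operations of $\cH$. It adds $\ln n_0$ to $H_\alpha$, so it changes $S$ by an
increasing affine map, and the value stays negative. All subterms now have
integer slopes. They therefore come from a common $\cP_n$, whose operations agree
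on them with those of $\cH$ by \eqref{eq:ops}.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let $0<\alpha<\infty$, $\beta\in\R$ and $k,d\ge1$. There are balanced integer
expressions $\Xi$ and $\Xi_\nu$, for $\nu\in\N^k$ with $|\nu|\le d$, such that
for every real polynomial $f=\sum_{|\nu|\le d}f_\nu x^\nu$ with all
$|f_\nu|\le1$,
\[
\Xi+\sum_\nu f_\nu\Xi_\nu\ \text{ is valid for }S_{\alpha,\beta}
\quad\Longleftrightarrow\quad f(x)\ge0\ \text{ for all }x\in\N^k .
\]
\end{theorem}

\begin{proof}
Take $K$ from Theorem~\ref{thm:areas}, and an integer
$K'\ge KC_{\Lambda_{\Pen}}+\sum_\nu C_{\Lambda_\nu}$. Put
$\Xi=K\Lambda_{\Pen}^\sharp+K'\Theta$ and $\Xi_\nu=\Lambda_\nu^\sharp$. The
expression in the statement is $\Lambda_f^\sharp+K'\Theta$. By
Lemma~\ref{lem:transfer}(a), its value for $S$ is at least $\psi\Lambda_f(T)$. If
$f\ge0$ on $\N^k$, this is nonnegative by Theorem~\ref{thm:areas}(a). Otherwise
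Theorem~\ref{thm:areas}(b) and Lemma~\ref{lem:transfer}(b) give a counterexample.
\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\alpha<\infty$ and $\beta\in\R$. There are terms $\tau_1,\dots,\tau_r$ for
which the closed convex cone
\[
\mathcal C=\Bigl\{c\in\R^r:\ \sum c_i\tau_i\text{ is valid for }
S_{\alpha,\beta}\Bigr\}
\]
has the following properties.
\begin{enumerate}
\item[(a)] The complement of the halting problem is many-one reducible to
$\mathcal C\cap\mathbb Z^r$. So this set is undecidable and is not recursively
enumerable.
\item[(b)] The cone $\mathcal C$ is not semialgebraic. In particular, it is not
generated by finitely many inequalities.
\end{enumerate}
\end{corollary}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, there is an
integer polynomial $R(a,x_1,\dots,x_k)$ that has a zero $x\in\N^k$ exactly when
the $a$-th Turing machine halts. Apply Theorem~\ref{thm:main} with
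$d=2\deg R\ge2$, and list all terms that occur in $\Xi$ and the $\Xi_\nu$.

The polynomial $f=R(a,\cdot)^2-1$ is nonnegative on $\N^k$ exactly when the
machine does not halt. This is equivalent to the validity of the integer
expression $(1+\sum|f_\nu|)\,\Xi+\sum f_\nu\Xi_\nu$, whose coefficients are
computable from $a$. This proves (a).

For real $a\ge0$, the polynomial $(x_1-a)(x_1-a-1)/(a+1)^2$ has coefficients in
$[-1,1]$. It is nonnegative on $\N^k$ exactly when $a\in\N$. If $\mathcal C$ were
semialgebraic, then $\N$ would be a semialgebraic subset of $\R$. It is not,
which proves (b).
\end{proof}

For $\beta=1$ we obtain the statement for the R\'enyi entropy, for $\beta=\alpha$
for the Tsallis entropy, and for $\alpha=\beta=1$ for the Shannon entropy. In
each case, no sound proof system with recursively enumerable theorems proves all
valid integer inequalities \eqref{eq:law}.

\section{The behavior of $S_{\alpha,\beta}$ for $\alpha=0$ and $\alpha=\infty$}
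\label{sec:end}
At these two orders $H_0(\bp)$ is the logarithm of the size of the support, and
$H_\infty(\bp)=-\ln p_1$. Here all laws can be found by a finite test.

\begin{theorem}\label{thm:end}
Let $\alpha\in\{0,\infty\}$ and $\beta\in\R$. An expression $\Lambda$ is valid
for $S_{\alpha,\beta}$ if and only if $\Lambda(S_{\alpha,\beta})\ge0$ whenever
each variable is $(1,0)$ or $(\frac12,\frac12)$.
\end{theorem}

\begin{proof}
The size of the support is the least $j$ with $P_j=1$, and it also equals
$-h_\bp'(0)$. The number $p_1=P_1$ is the first zero of $h_\bp$. By
\eqref{eq:ops}, $S_{\alpha,\beta}$ therefore turns $\wedge$ into $\max$ and
$\vee$ into $\min$. Let $s_1,\dots,s_m\ge0$ be the entropies of the variables,
and evaluate terms on numbers by these two operations. Then
\[
\Lambda(S_{\alpha,\beta})=\int_0^\infty\sum_ic_i\,
\tau_i(\mathbf 1_{s_1>s},\dots,\mathbf 1_{s_m>s})\,ds .
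\]
The distributions $(1,0)$ and $(\frac12,\frac12)$ have zero and positive entropy,
respectively. So the test says precisely that the integrand is nonnegative at
every vector of zeros and ones. This proves sufficiency, and necessity is clear.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ba} R.~B. Bapat, Majorization and singular values III,
\emph{Linear Algebra Appl.} 145 (1991), 59--70.
\bibitem{Be} G.~M. Bergman, On lattices of convex sets in $\R^n$,
arXiv:math/0409288.
\bibitem{BV} R.~Bruno and U.~Vaccaro, The Sharma-Mittal entropy is subadditive
and supermodular on the majorization lattice, arXiv:2605.18600.
\bibitem{CGV} F.~Cicalese, L.~Gargano and U.~Vaccaro, Minimum-entropy couplings
and their applications, \emph{IEEE Trans. Inform. Theory} 65 (2019), 3436--3451.
\bibitem{CV} F.~Cicalese and U.~Vaccaro, Supermodularity and subadditivity
properties of the entropy on the majorization lattice, \emph{IEEE Trans. Inform.
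Theory} 48 (2002), 933--938.
\bibitem{Gr} A.~Grzegorczyk, Undecidability of some topological theories,
\emph{Fund. Math.} 38 (1951), 137--152.
\bibitem{Ha} T.~Hariharan, P.~Krishnan and A.~Deshpande, On measures of
dissimilarity on the majorization simplex, arXiv:2610.16687.
\bibitem{HN} H.~Hatami and S.~Norine, Undecidability of linear inequalities in
graph homomorphism densities, \emph{J. Amer. Math. Soc.} 24 (2011), 547--565.
\bibitem{KY} L.~K\"uhne and G.~Yashfe, On entropic and almost multilinear
representability of matroids, arXiv:2206.03465.
\bibitem{Li} C.~T. Li, Undecidability of network coding, conditional information
inequalities, and conditional independence implication, arXiv:2205.11461.
\bibitem{MO} A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
\bibitem{Ma} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
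\bibitem{Mn} N.~E. Mn\"ev, The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties, \emph{Lecture
Notes in Math.} 1346 (1988), 527--543.
\bibitem{Ni} M.~A. Nielsen, Conditions for a class of entanglement
transformations, \emph{Phys. Rev. Lett.} 83 (1999), 436--439.
\bibitem{St} A.~St\'evins, M.~G. Jabbour, S.~Deside and N.~J. Cerf, Majorization
precursors to supermodularity and subadditivity on the majorization lattice,
arXiv:2605.30331.
\bibitem{Tr} M.~Tressl, On the strength of some topological lattices,
arXiv:1609.07519.
\bibitem{YS} A.~K. Yadav and Y.~Y. Shkel, Geometry of R\'enyi entropy on the
majorization lattice, arXiv:2605.09655.
\bibitem{U1} \emph{Undecidability of bag query containment and unconditional
linear information inequalities}, arXiv:2612.24918.
\bibitem{U2} \emph{Diophantus strikes back: undecidability of bag containment},
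arXiv:2612.33121.
\end{thebibliography}

\end{document}
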